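# When can judgments be aggregated issue by issue? An exact condition for countable and compact evaluation problems

Claude

*Autonomous unpublished manuscript*

---

Suppose a group must assign values to several variables that constrain one another. Dietrich and List have shown that, if some constraint irreducibly involves three or more variables, no aggregation rule meets six desiderata: universality, collective rationality, anonymity, pairwise neutrality, issuewise independence, and reinforcement monotonicity. For which problems can these desiderata be met? We identify an intersection condition, *strong simplicity*, and establish three facts about it. First, whenever it fails, which can happen with only two variables, the five desiderata other than anonymity make someone a dictator over a pair of evaluations. Secondly, if the consistent evaluations form a countable or compact set with at least two members, the six desiderata can be met exactly when the problem is strongly simple and the group size is odd. In that case we also determine every outcome such rules can produce. Finally, this equivalence fails for a certain closed, unbounded problem, so the restriction cannot simply be dropped. For linearly ordered values, we also obtain an exact version of Dietrich and List's impossibility theorem on strategic voting.

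---

## 1. Introduction

A party of travellers must fix two compass headings, one for the morning and one for the afternoon. The terrain permits a turn of at most 30° between them. Each traveller proposes a feasible pair, and the party would like to settle each heading by a separate, fair vote. Can it be sure of obtaining a feasible pair?

The main theorem of Dietrich and List [4, Theorem 1] does not tell us. It shows that six natural desiderata are incompatible for every *non-simple* problem, that is, whenever a constraint on three or more issues cannot be reduced to constraints on pairs. The travellers have only two issues, so their problem is simple. Nevertheless, we will see that the desiderata cannot be met. If the headings were points on a line rather than on a circle, the median rule would meet them all.

In this paper, we locate the dividing line by means of a condition called *strong simplicity*. Leaving aside problems with only one consistent evaluation, we improve on Dietrich and List's theorem in three ways:

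- the impossibility extends to all problems that are not strongly simple;
- it persists when anonymity is weakened to the absence of a dictator over any pair of evaluations; and
- for countable or compact problems, it has a converse: strong simplicity guarantees, for every odd group size, a rule meeting all six desiderata.

The converse covers all finite problems and all closed and bounded real-valued ones. Table 1 classifies some examples.

**Table 1: Examples of evaluation problems**

| Problem | Simple | Strongly simple | Six desiderata (odd group size) |
|---|---|---|---|
| Real variables with $z=x\times y$ | No | No | Incompatible |
| Two headings at most 30° apart | Yes | No | Incompatible |
| Two offices, three candidates, no double appointment | Yes | No | Incompatible |
| The same, with vacancies allowed | Yes | Yes | Met, but not by a median rule |
| Two real numbers at most 30 apart | Yes | Yes | Met by the median rule |

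We draw on three bodies of work. The first is binary judgment aggregation, where the corresponding frontier is due to Nehring and Puppe [14, 15]. The second is the theory of non-binary evaluations [5, 11, 17]. It asks mainly when non-dictatorial rules exist on finite value sets, often requiring each collective value to be one that somebody proposed. The third is the study of majority operations, Helly properties, and generalized metric spaces [1, 6, 8, 9, 18]. We indicate the ideas borrowed from it as they arise. The proofs are collected in the appendix.

## 2. The two-issue case

We start with a committee that must fill two offices, $x$ and $y$, from the candidates $a,b,c$. Nobody may hold both. Suppose its three members propose the appointments in Table 2.

**Table 2: Proposed appointments**

| | Office $x$ | Office $y$ |
|---|---|---|
| Member 1 | $a$ | $b$ |
| Member 2 | $b$ | $c$ |
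| Member 3 | $c$ | $a$ |
| Alphabetical median | $b$ | $b$ |

The median is inconsistent. So is every other rule that treats the offices separately and respects absolute majorities. Two members do not want $a$ in office $x$. They could, without changing their votes on $x$, install $a$ in office $y$. Hence $x$ cannot go to $a$. The same reasoning excludes $b$ and $c$. (For this example, a stronger impossibility is known [17].)

Now allow an office to be left vacant. The committee can appoint a candidate who has an absolute majority for an office, and leave the office vacant otherwise. This rule is consistent, since any two majorities share a member.

The difference lies in the three claims "$x\neq a$", "$x\neq b$", and "$x\neq c$". In both versions, the constraint forces the committee to accept each claim when a majority does, and any two of the claims are compatible. Only in the second version are all three compatible. We will now turn this observation into a general condition.

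## 3. The challenge of local dictatorship

We use the model of [4]. The individuals form a set $N=\{1,\dots,n\}$ with $n\geq2$. An *evaluation problem* consists of a finite, non-empty set $X$ of issues, a set $V$ of values, and a set $\mathcal J$ of functions from $X$ to $V$, the *consistent evaluations*. We assume throughout that $|\mathcal J|\geq2$.

A *profile* is a list $P=\langle J_1,\dots,J_n\rangle$ of evaluations, and an *aggregation rule* $F$ assigns an evaluation to each profile in its domain. For $C\subseteq N$, we write $F_C(J,J')$ for the outcome when the members of $C$ submit $J$ and everyone else submits $J'$. The six desiderata are as follows.

**Universality:** The domain of $F$ is $\mathcal J^n$.

**Collective rationality:** Every outcome belongs to $\mathcal J$.

**Anonymity:** Reordering a profile leaves the outcome unchanged.

**Pairwise neutrality:** For all $J,J'\in\mathcal J$ and $C\subseteq N$, if $F_C(J,J')=J$, then $F_C(J',J)=J'$.

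**Issuewise independence:** If two profiles agree on an issue $x$, individual by individual, then their outcomes agree on $x$.

**Reinforcement monotonicity:** Replacing one entry of a profile $P$ by $F(P)$ leaves the outcome unchanged.

We call the five desiderata other than anonymity the *basic desiderata*. Anonymity implies the following much weaker requirement.

**No local dictatorship:** Nobody is a local dictator. Here $i$ is a *local dictator* if there are distinct $J,J'\in\mathcal J$ such that $F(J_1,\dots,J_n)=J_i$ for every profile in $\{J,J'\}^n$.

An assignment of values to some of the issues is consistent if it extends to a member of $\mathcal J$. A problem is *non-simple* if some assignment to three or more issues is inconsistent although all its proper restrictions are consistent. Otherwise it is *simple*.

To state our condition, define the *widening* of a set $A\subseteq\mathcal J$ along an issue $x$ as
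$$A^x=\{J\in\mathcal J: J(x)=K(x)\text{ for some }K\in A\}.$$
These are the evaluations that cannot be told apart from members of $A$ by looking at $x$ alone. The *regions* form the smallest family of subsets of $\mathcal J$ that contains $\mathcal J$ and all singletons and is closed under widenings and arbitrary intersections. They depend only on the problem, not on any rule or group size.

**Strong simplicity:** Any three regions that overlap in pairs have a common member.

The same then holds for any finite number of regions (Lemma 4). It follows that strongly simple problems are simple. Indeed, if the values $v_x$ witness non-simplicity, the sets $\{J\in\mathcal J:J(x)=v_x\}$ are widenings of singletons that overlap in pairs but have no common member.

The converse is false. In the office example, widening the region "$y=a$" along $x$ gives the region "$x\neq a$", so the three claims in Section 2 are regions. For the travellers, start from the region "$y=\theta$" and widen along $x$, then $y$, then $x$. The result is "$x$ lies within 90° of $\theta$". For $\theta=0^\circ,120^\circ,240^\circ$, these regions overlap in pairs but have no common member.

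**Theorem 1:** For any evaluation problem that is not strongly simple, every aggregation rule satisfying universality, collective rationality, pairwise neutrality, issuewise independence, and reinforcement monotonicity has a local dictator.

This contains Theorem 1 of [4]. It applies to more problems, assumes less about the rule, and places no restriction on $V$. It is familiar that a ternary majority operation forces intersection properties of this kind [1, 6]. The new step is to build such an operation by repeatedly applying an arbitrary $n$-person rule that satisfies the basic desiderata and has no local dictator.

The word "local" cannot be removed. Add an unconstrained yes/no issue to any non-simple problem, and let $n$ be odd. Let individual 1 decide the old issues and the majority decide the new one. This rule satisfies the basic desiderata, yet nobody dictates the whole outcome.

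## 4. The challenge of tie-breaking

Does strong simplicity leave room for a satisfactory rule? Define the *majority core* $M(P)$ of a profile $P$ as the intersection of all regions that contain the evaluations of more than half of the individuals. For a strongly simple problem and odd $n$, this set is non-empty. It may, however, have many members.

The difficulty is to break these ties. Independence links the choices at any two profiles that agree on an issue. Reinforcement monotonicity adds further links, which depend on the choices themselves. We therefore break the ties at all profiles together.

For $R\in\mathcal J$ and a finite, possibly empty sequence $w$ of issues, let the *ball* $B(R,w)$ be the region obtained from $\{R\}$ by widening along the issues in $w$, in order. The *gate* of a non-empty region $A$ towards $R$ is
$$G_R(A)=\{J\in A: J\text{ lies in every ball }B(R,w)\text{ that overlaps }A\}.$$
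It consists of the members of $A$ that are closest to $R$ along all sequences of issues at once. A *sequential gate rule* is constructed in three steps:

1. List all profiles, and attach to each its majority core.
2. Go through the list. On reaching a profile, pick some $R$ from the set currently attached to it, and replace the set $A$ attached to *every* profile by $G_R(A)$.
3. Assign to each profile the single evaluation that remains attached to it.

Call a problem *countable* if $\mathcal J$ is finite or countably infinite. Call it *compact* if $\mathcal J$ is a compact subset of $V^X$ for some Hausdorff topology on $V$. In either case, the procedure succeeds.

**Theorem 2:** For any countable or compact evaluation problem that is strongly simple, and any odd $n$, there exists an aggregation rule satisfying all six desiderata. The outcomes that such rules can produce at a profile $P$ are precisely the members of $M(P)$.

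Gates come from abstract convexity [18], and balls indexed by words from the metric approach to graphs and ordered sets [8, 9]. Related results provide non-expansive selections in hyperconvex spaces [10, 16] and symmetric operations on finite reflexive digraphs with a near-unanimity operation [12]. Those results do not address reinforcement monotonicity.

It matters that collective values need not have been proposed by anyone. If vacancies are allowed, the only member of the majority core in Table 2 leaves both offices vacant. The rules considered in [5, 11] cannot produce this outcome.

Together, Theorems 1 and 2 lead to our main result.

**Theorem 3:** For any countable or compact evaluation problem:

(a) some aggregation rule satisfies all six desiderata if and only if the problem is strongly simple and $n$ is odd;

(b) some aggregation rule satisfies the basic desiderata and no local dictatorship if and only if the problem is strongly simple and $n\geq3$.

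Thus, for these problems, a rule satisfying the basic desiderata without a local dictator, for even one group size, guarantees an anonymous such rule for every odd group size.

The condition can be checked. If $\mathcal J$ is finite and given as a list, strong simplicity can be tested in polynomial time. If $|V|=2$, or if $\mathcal J$ is a convex subset of $\mathbf R^X$, it coincides with simplicity, and Theorem 3 holds without any further restriction (see Appendix E). The binary case is essentially that of Nehring and Puppe [14, 15].

One might hope that the restriction in Theorems 2 and 3 is never needed. In fact, "compact" cannot even be weakened to "closed".

**Theorem 4:** There is a strongly simple evaluation problem, with $V=\mathbf R^3$ and $\mathcal J$ closed in $V^X$, such that, for every $n$, every aggregation rule satisfying the basic desiderata has a local dictator.

## 5. The challenge of strategic voting

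Suppose now that $V$ is linearly ordered. Dietrich and List then consider a further desideratum.

**Non-manipulability:** At no profile can an individual whose value for an issue is below the collective value lower the collective value by changing his or her report. Nor can an individual whose value is above it raise it.

They prove that, under universality, this implies issuewise independence and reinforcement monotonicity [4, Theorem 2]. From this they derive an impossibility for non-simple problems [4, Theorem 3]. Our method sharpens that result too. Call a problem *median-closed* if the issuewise median of any three consistent evaluations is consistent.

**Theorem 5:** For any evaluation problem with linearly ordered values, there exists a non-manipulable aggregation rule satisfying universality, collective rationality, pairwise neutrality, and no local dictatorship if and only if the problem is median-closed and $n\geq3$. Such a rule can also be anonymous if and only if, in addition, $n$ is odd.

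The anonymous version is close to classical characterizations of strategy-proof voting [2, 13]. The main addition is that excluding local dictators already suffices.

The two frontiers differ. The office problem with vacancies is strongly simple, by Theorem 1, since the rule in Section 2 meets all six desiderata for odd $n$. But it is not median-closed under any ordering of its four values. Some candidate $v$ lies strictly between two other values $v^-$ and $v^+$, and the consistent pairs $(v^-,v)$, $(v^+,v)$, and $(v,\text{vacant})$ have the inconsistent median $(v,v)$.

## 6. Concluding remarks

A group that votes issue by issue can be trapped even when every constraint involves only two issues. What matters is whether the claims that propagate through the constraints are jointly compatible whenever finitely many of them are compatible in pairs. For countable or compact problems and odd group sizes, this is the only obstacle to the six desiderata.

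Two questions are left open. We have no exact condition for arbitrary problems that are neither countable nor compact: strong simplicity is necessary there, but by Theorem 4 it is not always sufficient. Also, for uncountable compact problems our construction uses the axiom of choice, and we do not claim that the resulting rule is continuous or measurable.

## Appendix: Proofs

### A. Proof of Theorem 1

**Lemma 1:** Let $F$ satisfy the basic desiderata.

(a) If $K=F_C(J,J')$, then $F_C(K,J')=K$ and $F_C(J',K)=J'$. Moreover, $F(J,\dots,J)=J$ for all $J\in\mathcal J$.

(b) If $F$ has no local dictator, then $F_{\{i\}}(J,J')=J'$ for all $i,J,J'$, and $n\geq3$.

(c) If $F$ is anonymous, then $n$ is odd, and $F(P)=J$ whenever more than half of the entries of $P$ equal $J$.

*Proof.* (a) Let the members of $C$ switch to $K$ one at a time. Reinforcement monotonicity gives $F_C(K,J')=K$, and pairwise neutrality gives $F_C(J',K)=J'$. For $C=N$, the latter equation says that $F(J',\dots,J')=J'$.

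(b) Suppose $K=F_{\{i\}}(J,J')\neq J'$. By (a), $i$ prevails when submitting either of $K,J'$ while everyone else submits the other. By reinforcement monotonicity, $i$ still prevails if some of the others join $i$. So $i$ is a local dictator, a contradiction. If $n=2$, we would get $J'=F_{\{1\}}(J,J')=F_{\{2\}}(J',J)=J$ for all $J,J'$, contrary to $|\mathcal J|\geq2$.

(c) Suppose $|C|\leq n/2$ and everyone outside $C$ submits $J$ in $P$. Put $K=F(P)$. Reinforcement monotonicity gives $F_C(K,J)=K$, so $F_C(J,K)=J$ by pairwise neutrality. Choose $D\subseteq N\setminus C$ with $|D|=|C|$. Anonymity gives $F_D(J,K)=J$, and reinforcement monotonicity gives $F_{N\setminus C}(J,K)=J$. The last expression is $F_C(K,J)$, so $K=J$.

Thus any evaluation submitted by at least half of the individuals is the outcome. For even $n$, an equal split between two distinct evaluations makes this impossible. ∎

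Call a map $\mathcal J^3\to\mathcal J$ *derived* from $F$ if it is obtained from the three coordinate maps by finitely many steps of two kinds: permuting the arguments of a map, and forming $F(\mu_1,\dots,\mu_n)$ from maps $\mu_1,\dots,\mu_n$. Derived maps inherit issuewise independence.

**Lemma 2:** If $F$ satisfies the basic desiderata and has no local dictator, some derived map $\mu$ satisfies
$$\mu(K,J,J)=\mu(J,K,J)=\mu(J,J,K)=J\quad\text{for all }J,K\in\mathcal J.$$
If two arguments of this map agree on an issue, its outcome agrees with them on that issue.

*Proof.* We show by induction on $|C|$ that, for each $C\subseteq N$, some derived $\mu$ satisfies, for all $J,K$,
$$\mu(J,K,J)=\mu(J,J,K)=J\quad\text{and}\quad F_C\big(\mu(K,J,J),J\big)=J.\tag{1}$$
For $C=\varnothing$, take the first coordinate map and use Lemma 1(a).

Suppose $\mu$ satisfies (1) for $C$. Let $i\notin C$ and $D=N\setminus(C\cup\{i\})$. Define $\mu'(J_1,J_2,J_3)$ as the outcome of $F$ when the members of $C$ submit $\mu(J_2,J_3,J_1)$, individual $i$ submits $J_3$, and the members of $D$ submit $J_1$. There are three cases to check.

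- At $(J,K,J)$, the members of $C$ submit $\mu(K,J,J)$ and all others submit $J$. The outcome is $J$ by (1).
- At $(J,J,K)$, the members of $C$ submit $\mu(J,K,J)=J$, so everyone except $i$ submits $J$. The outcome is $J$ by Lemma 1(b).
- At $(K,J,J)$, the members of $C$ submit $\mu(J,J,K)=J$, so the outcome is $L=F_D(K,J)$. Lemma 1(a) gives $F_D(J,L)=J$, that is, $F_{C\cup\{i\}}(L,J)=J$.

So $\mu'$ satisfies (1) for $C\cup\{i\}$. For $C=N$, the second part of (1) and Lemma 1(a) give $\mu(K,J,J)=J$.

Finally, if $J_1(x)=J_2(x)$, independence gives $\mu(J_1,J_2,J_3)(x)=\mu(J_1,J_1,J_3)(x)=J_1(x)$. The other positions are treated alike. ∎

The next lemma is a standard absorption argument (compare [3]). We state it for set-valued maps, which we will need for Theorem 4.

**Lemma 3:** Suppose $\Gamma$ assigns a non-empty subset of $\mathcal J$ to each triple in $\mathcal J^3$, such that

(i) the set is $\{J\}$ whenever two entries of the triple equal $J$; and

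(ii) for each issue $x$, the set $\{K(x):K\in\Gamma(J_1,J_2,J_3)\}$ depends only on $J_1(x),J_2(x),J_3(x)$.

Then the problem is strongly simple.

*Proof.* Call $A\subseteq\mathcal J$ *absorbing* if it includes $\Gamma(J_1,J_2,J_3)$ whenever it contains two of the three entries. Singletons and $\mathcal J$ are absorbing, and so are intersections of absorbing sets.

Suppose $A$ is absorbing and, say, $J_1,J_2\in A^x$. Choose $J_1',J_2'\in A$ with the same respective values for $x$. Then $\Gamma(J_1',J_2',J_3)\subseteq A$, so $\Gamma(J_1,J_2,J_3)\subseteq A^x$ by (ii). Hence all regions are absorbing.

Given three regions that overlap in pairs, form a triple by picking one evaluation from each pairwise intersection. Each region contains two entries, so each includes the non-empty set assigned to this triple. ∎

If some rule satisfies the basic desiderata and has no local dictator, apply Lemma 3 with $\Gamma=\{\mu\}$, where $\mu$ comes from Lemma 2. The problem is then strongly simple. This proves Theorem 1. ∎

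### B. Proofs of Theorems 2 and 3

In Lemmas 4–6, the problem is assumed to be strongly simple. Note that widening preserves inclusions, that $A\subseteq A^x$, and that $(A^x)^x=A^x$.

**Lemma 4:** Let $A_1,\dots,A_k$ be non-empty regions that overlap in pairs. Then

(a) $\bigcap_jA_j\neq\varnothing$; and

(b) $\big(\bigcap_jA_j\big)^x=\bigcap_jA_j^x$ for each issue $x$.

*Proof.* (a) This is clear for $k\leq2$. For $k\geq3$, strong simplicity shows that the $k-1$ regions $A_1\cap A_2,A_3,\dots,A_k$ overlap in pairs, and induction applies.

(b) The inclusion from left to right is clear. If $J$ lies in every $A_j^x$, the region $\{J\}^x$ overlaps every $A_j$. By (a), it overlaps $\bigcap_jA_j$, so $J\in(\bigcap_jA_j)^x$. ∎

**Lemma 5:** Let $n$ be odd, and let $P,Q\in\mathcal J^n$.

(a) $M(P)$ is a non-empty region.

(b) If $P$ and $Q$ agree on $x$, then $M(P)^x=M(Q)^x$.

(c) If $K\in M(P)$ and $Q$ arises from $P$ by replacing one entry with $K$, then $K\in M(Q)\subseteq M(P)$.

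*Proof.* Let $[P_C]$ be the smallest region containing the evaluations submitted in $P$ by the members of $C$. Then
$$M(P)=\bigcap_{|C|>n/2}[P_C].$$
Any two majorities share an individual, so these finitely many regions overlap in pairs. Lemma 4(a) gives (a).

If $P$ and $Q$ agree on $x$, the region $[P_C]^x$ contains the evaluations submitted by $C$ in $Q$. So it includes $[Q_C]$, and hence $[Q_C]^x$. By symmetry, $[P_C]^x=[Q_C]^x$. Lemma 4(b) gives (b).

For (c), let $i$ be the individual whose entry is replaced, and let $C$ be a majority. Then $K\in[P_C]$. If $i\notin C$, we have $[Q_C]=[P_C]$. If $i\in C$, we have $K\in[Q_C]\subseteq[P_C]$. Now intersect over all majorities. ∎

We will use Higman's lemma [7]: every set $W$ of finite sequences over a finite alphabet has a finite subset $W_0$ such that each member of $W$ has a (not necessarily consecutive) subsequence in $W_0$. It plays a similar role in the theory of word-valued distances [9].

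**Lemma 6:** Let $R\in\mathcal J$, and let $A,A'$ be non-empty regions.

(a) $G_R(A)$ is a non-empty region included in $A$. It equals $\{R\}$ if $R\in A$.

(b) If $A^x=(A')^x$, then $G_R(A)^x=G_R(A')^x$.

(c) If $A'\subseteq A$ and $A'$ overlaps $G_R(A)$, then $G_R(A')=A'\cap G_R(A)$.

*Proof.* Let $W(A)$ be the set of sequences $w$ for which $B(R,w)$ overlaps $A$. If $w$ is a subsequence of $w'$, then $B(R,w)\subseteq B(R,w')$. Since $X$ is finite, Higman's lemma yields a finite $W_0\subseteq W(A)$ such that every ball indexed by $W(A)$ includes one indexed by $W_0$. Hence
$$G_R(A)=A\cap\bigcap_{w\in W_0}B(R,w).\tag{2}$$

(a) The balls in (2) all contain $R$ and all overlap $A$, so Lemma 4(a) applies. If $R\in A$, the empty sequence lies in $W(A)$, and its ball is $\{R\}$.

(b) Write $wx$ for $w$ followed by $x$. By (2), Lemma 4(b), and the choice of $W_0$,
$$G_R(A)^x=A^x\cap\bigcap_{w\in W_0}B(R,wx)=A^x\cap\bigcap_{w\in W(A)}B(R,wx).\tag{3}$$
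If $w\in W(A)$, then $B(R,w)$ overlaps $A^x=(A')^x$, so $wx\in W(A')$. Also $B(R,wxx)=B(R,wx)$. Thus every ball on the right of (3) also occurs in the corresponding formula for $A'$. By symmetry, the two formulas define the same set.

(c) Clearly $W(A')\subseteq W(A)$. If $w\in W(A)$, then $B(R,w)$ includes $G_R(A)$ and so overlaps $A'$. Hence $W(A')=W(A)$, and the claim follows. ∎

**Proof of Theorem 2.** *Construction.* List the profiles as $(P^\alpha)_{\alpha<\kappa}$, where $\kappa$ is an ordinal. In the countable case, take $\kappa\leq\omega$. For all profiles $P$, define
$$M_0(P)=M(P),\qquad M_{\alpha+1}(P)=G_{R_\alpha}(M_\alpha(P)),\qquad M_\lambda(P)=\bigcap_{\alpha<\lambda}M_\alpha(P),$$
where $R_\alpha$ is any member of $M_\alpha(P^\alpha)$ and $\lambda\leq\kappa$ is a limit ordinal. We prove the following by induction on $\alpha\leq\kappa$. The first claim ensures that the construction is well-defined.

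(I) $M_\alpha(P)$ is a non-empty region, and it is the same for all reorderings of $P$.

(II) If $P$ and $Q$ agree on $x$, then $M_\alpha(P)^x=M_\alpha(Q)^x$.

(III) If $M(Q)\subseteq M(P)$ and $M(Q)$ overlaps $M_\alpha(P)$, then $M_\alpha(Q)=M(Q)\cap M_\alpha(P)$.

For $\alpha=0$, these follow from the definition of $M$ and Lemma 5.

At a successor stage, (I) and (II) follow from Lemma 6(a) and (b). For (III), suppose $M(Q)\subseteq M(P)$ overlaps $M_{\alpha+1}(P)$. Then it overlaps $M_\alpha(P)$, so $M_\alpha(Q)=M(Q)\cap M_\alpha(P)$ by induction. Now apply Lemma 6(c) with $A=M_\alpha(P)$ and $A'=M_\alpha(Q)$. Note also that
$$M_{\alpha+1}(P^\alpha)=\{R_\alpha\}.\tag{4}$$

At a limit stage $\lambda$, we use the following fact: a region that overlaps $M_\alpha(P)$ for all $\alpha<\lambda$ also overlaps $M_\lambda(P)$.

- In the countable case, $\lambda=\kappa=\omega$, and the sequence $M_\alpha(P)$ is eventually constant by (4) and (I).
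- In the compact case, every region is closed in $\mathcal J$. Indeed, singletons and $\mathcal J$ are closed, and intersections preserve closedness. If $A$ is closed, its set of values for $x$ is compact, hence closed in $V$, so $A^x$ is closed. The fact now follows because a chain of non-empty closed subsets of a compact space has a common point.

Applying the fact to $\mathcal J$ gives non-emptiness in (I), and the rest of (I) is immediate. Applying it to the regions $\{J\}^x$ gives $M_\lambda(P)^x=\bigcap_{\alpha<\lambda}M_\alpha(P)^x$, which yields (II). For (III), intersect the equalities for all $\alpha<\lambda$.

By (I) and (4), each $M_\kappa(P)$ is a singleton. Let $F(P)$ be its member.

*The desiderata.* Universality and collective rationality are immediate. Anonymity follows from (I), and issuewise independence from (II). If a majority submits $J$, then $M(P)=\{J\}$. As $n$ is odd, for $J\neq J'$ we therefore have $F_C(J,J')=J$ exactly when $|C|>n/2$. This gives pairwise neutrality.

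For reinforcement monotonicity, let $Q$ arise from $P$ by replacing one entry with $K=F(P)$. Lemma 5(c) gives $K\in M(Q)\subseteq M(P)$. By (III), $M_\kappa(Q)=M(Q)\cap\{K\}=\{K\}$.

*The possible outcomes.* Given $P$ and $K\in M(P)$, choose $P^0=P$ and $R_0=K$. Then $F(P)=K$.

Conversely, let $F$ be any rule satisfying the six desiderata. Consider the sets $A\subseteq\mathcal J$ such that $F(P)\in A$ whenever a majority submits members of $A$. They include $\mathcal J$ and, by Lemma 1(c), all singletons, and they are closed under intersections. They are also closed under widening: if a majority submits members of $A^x$, replace these by members of $A$ with the same values for $x$, and use independence. So they include all regions, and $F(P)\in M(P)$. ∎

**Proof of Theorem 3.** Necessity follows from Theorem 1 and Lemma 1(b) and (c), since an anonymous rule has no local dictator. Sufficiency for odd $n$ is Theorem 2. For even $n\geq4$ in (b), apply the rule for $n-1$ individuals and ignore the last individual. The basic desiderata are preserved, and anyone who stands alone against an otherwise unanimous group is outvoted. ∎

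### C. Proof of Theorem 4

Consider the tuples $(u,s,k,t,l)$, with $u\in\{0,1,2,3\}$, $s,t\in[0,1]\cup\{2\}$, and $k,l\in\{0,1,2,\dots\}$, that satisfy
$$(k+l)\,|s-t|\geq1\quad\text{whenever }u=0\text{ and }s,t\text{ are distinct members of }[0,1].\tag{5}$$
Identify each such tuple with a consistent evaluation of seven issues:

- for $j=1,2,3$, an issue $e_j$ with value 1 if $u=j$ and 0 otherwise;
- two issues with the values $s$ and $t$;
- an issue $x$ with value $(u,s,k)$ and an issue $y$ with value $(u,t,l)$.

Regarding each number $r$ as $(r,0,0)$, we have $V=\mathbf R^3$. The set $\mathcal J$ is closed, since on the given ranges (5) is a finite disjunction of closed conditions.

*The problem is strongly simple.* Take three consistent tuples $(u_i,s_i,k_i,t_i,l_i)$. Let $\bar u$ be the value that is repeated among the $u_i$, or 0 if there is none. Define $\bar s$ and $\bar t$ likewise, with default value 2.

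If a value of $x$ is repeated in the triple, let $\Gamma_x$ contain just that value. Otherwise, let
$$\Gamma_x=\{(\bar u,\bar s,k):k\geq\max_ik_i\}.$$
Either way, $\Gamma_x$ depends only on the triple's values for $x$, and its members begin with $(\bar u,\bar s)$. Define $\Gamma_y$ analogously. Let $\Gamma$ be the set of consistent evaluations with $x$-value in $\Gamma_x$ and $y$-value in $\Gamma_y$.

We claim that every $(\bar u,\bar s,k)\in\Gamma_x$ occurs in some member of $\Gamma$. If no value of $y$ is repeated, choose $l$ large enough. Otherwise, let $(\bar u,\bar t,l)$ be the repeated value. Then $(\bar u,\bar s,k,\bar t,l)$ is consistent, for one of three reasons.

- If a value of $x$ is repeated, some entry of the triple has both repeated values, and so equals this tuple.
- If $\bar s=2$, condition (5) is vacuous.
- In the remaining case, $\bar s$ is repeated among the $s_i$. So some entry equals $(\bar u,\bar s,k_i,\bar t,l)$, and $k\geq k_i$.

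Symmetrically, every member of $\Gamma_y$ occurs. Hence $\Gamma$ is non-empty and satisfies condition (ii) of Lemma 3 for $x$ and $y$. It satisfies (ii) for the other five issues too, where its values are $\bar s$, $\bar t$, and the majority values of $e_1,e_2,e_3$. Condition (i) is clear. So Lemma 3 applies.

*There is always a local dictator.* Otherwise, take $\mu$ from Lemma 2. For $s,t\in[0,1]$, apply it to the three tuples $(j,s,0,t,0)$, $j=1,2,3$. On each issue $e_j$, two of these have value 0, and all three agree on $s$ and $t$. So the outcome has the form $(0,s,k,t,l)$. By independence on $x$ and $y$, the number $k$ depends only on $s$, and $l$ only on $t$. Thus
$$\big(k(s)+l(t)\big)\,|s-t|\geq1\quad\text{for all distinct }s,t\in[0,1].$$
As $[0,1]$ is uncountable, there is an integer $b\geq1$ such that $k(s)\leq b$ and $l(s)\leq b$ for infinitely many $s$. Two of these points are less than $1/(2b)$ apart, a contradiction. ∎

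### D. Proof of Theorem 5

*Necessity.* Let $F$ be a rule of the stated kind. By [4, Theorem 2], it satisfies the basic desiderata. Lemma 1 gives the conditions on $n$.

We show that the collective value for an issue $x$ is weakly increasing in each individual's value. Fix the others' reports, and let $g(a)$ be the collective value when the remaining individual assigns $a$ to $x$. Suppose $a<b$ but $g(a)>g(b)$. If $g(a)>a$, the individual can manipulate by reporting $b$ instead of $a$. If $g(b)<b$, the individual can manipulate by reporting $a$ instead of $b$. Hence $g(a)\leq a<b\leq g(b)$, a contradiction.

The derived map $\mu$ of Lemma 2 is therefore weakly increasing on each issue as well. Suppose its arguments assign to $x$ the values $a\leq b\leq c$, in some order. Raising $a$ to $b$ gives the outcome $b$, and so does lowering $c$ to $b$. The original outcome is thus both at most $b$ and at least $b$. So $\mu$ is the issuewise median, and the problem is median-closed.

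*Sufficiency.* Consider the finite intersections of sets of the form $\{J\in\mathcal J:J(x)\geq v\}$ or $\{J\in\mathcal J:J(x)\leq v\}$. In a median-closed problem, each contains the median of a triple whenever it contains two entries. As in Lemmas 3 and 4(a), finitely many such sets that overlap in pairs have a common member.

Let $n$ be odd, and let $m$ be the issuewise median of a profile. Each of the sets $\{J\in\mathcal J:J(x)\geq m(x)\}$ and $\{J\in\mathcal J:J(x)\leq m(x)\}$, for $x\in X$, contains the evaluations of a majority. So they overlap in pairs and have a common member, which can only be $m$.

The median rule is therefore collectively rational. It is also anonymous and pairwise neutral. If $J_i(x)<m(x)$, a majority not containing $i$ submits values of at least $m(x)$, so $i$ cannot lower the median. The opposite case is symmetric, so the rule is non-manipulable. For even $n\geq4$, ignore one individual, as in the proof of Theorem 3. ∎

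### E. Checking strong simplicity

*Finite problems.* Let $[J,K]$ be the smallest region containing $J$ and $K$. Strong simplicity holds exactly when
$$[J,K]\cap[K,L]\cap[J,L]\neq\varnothing\quad\text{for all }J,K,L\in\mathcal J.$$
These three regions overlap in pairs, and any three regions that overlap in pairs include three of this form.

The sets $[J,K]$ can be computed by standard constraint propagation (compare [6]). Start with $H(J,J)=\{J\}$, and $H(J,K)=\mathcal J$ for $J\neq K$. Whenever $J(x)=J'(x)$ and $K(x)=K'(x)$, replace $H(J,K)$ by $H(J,K)\cap H(J',K')^x$. The process stabilizes after at most $|\mathcal J|^3$ changes, and each $H(J,K)$ remains a region containing $J$ and $K$.

At the end, consider the sets $A$ such that $J,K\in A$ implies $H(J,K)\subseteq A$. They include $\mathcal J$ and the singletons and are closed under intersections. By stability, they are closed under widenings. So they include all regions, and $H(J,K)=[J,K]$.

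*Binary and convex problems.* Let the problem be simple, and let $m$ be the issuewise median of three consistent evaluations. To show that $m$ is consistent, it suffices to consider its restriction to two issues $x,y$.

If $|V|=2$, one of the three evaluations agrees with $m$ on both issues. Suppose instead that $\mathcal J\subseteq\mathbf R^X$ is convex. For any real $\alpha,\beta$, two of the three evaluations satisfy $\alpha J(x)\leq\alpha m(x)$ and two satisfy $\beta J(y)\leq\beta m(y)$, so one satisfies both. Hence no line strictly separates $(m(x),m(y))$ from the three points $(J(x),J(y))$. It is thus a convex combination of them, and so is consistent.

In both cases the problem is median-closed. By Appendix D, the median rule is collectively rational for odd $n$, and it plainly satisfies the other five desiderata. Theorem 1 now gives strong simplicity, and both equivalences of Theorem 3 follow as before. ∎
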